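# Faster Randomized Algorithms for the Parallel GCD and for Integer Programming in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau(\varphi)=\varphi\log\log\varphi/\log^2\varphi$. We give a Las Vegas algorithm for integer programs with a fixed number of variables, $m$ constraints and $\varphi$-bit coefficients. It uses an expected number of $O(m+\tau(\varphi))$ arithmetic operations, including division with remainder, on $O(\varphi)$-bit integers. The same method computes the extended greatest common divisor of two $\varphi$-bit integers in expected time $O(\tau(\varphi))$ on a CRCW PRAM with $\varphi$ processors. At the price of randomization, this improves the time bound $O(\varphi/\log\varphi)$ of Chor and Goldreich.

## 1 Introduction

An integer program in fixed dimension has a combinatorial part, measured by the number $m$ of constraints, and a number-theoretic part, measured by the length $\varphi$ of the coefficients. Eisenbrand and Laue [8] separated the two in the plane, with an algorithm that takes $O(m+\varphi)$ arithmetic operations. They note that this is optimal if a greatest common divisor (gcd) needs $\Omega(\varphi)$ operations.

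What remains is the cost of the number-theoretic part, and the same question governs the parallel complexity of the gcd. A step of the Euclidean algorithm may gain only a constant number of bits. A table of polynomial size, or polynomially many processors, raises the gain to $\Theta(\log\varphi)$ bits.

In this paper we gain $\Omega(\log^2\varphi/\log\log\varphi)$ bits per step of constant cost, and we do so for lattice basis reduction in any fixed dimension. With $\tau(\varphi)=\varphi\log\log\varphi/\log^2\varphi$, we obtain Las Vegas algorithms with the following expected bounds.

- Extended gcds, and reduced bases in fixed dimension, take $O(\tau(\varphi))$ arithmetic operations, or parallel time $O(\tau(\varphi))$ with $\varphi$ processors (Theorem 1).
- Integer programs in fixed dimension take $O(m+\tau(\varphi))$ arithmetic operations, or parallel time $O(\log m+\tau(\varphi))$ with polynomially many processors (Theorem 2).

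In the *arithmetic model*, we count comparisons, additions, subtractions, multiplications and divisions with remainder. The operands have $O(\varphi)$ bits, apart from indices of constraints. The *parallel model* is the CRCW PRAM with words of logarithmic length. In both models we may toss coins, and the output is always correct. We claim no improvement in bit complexity, and whether the gcd is in NC is not settled here.

### Related Work

Lenstra [15] proved that integer programming is polynomial in fixed dimension. The tables list the closest earlier bounds known to us. A star marks a randomized method.

| Integer programming | dimension | arithmetic operations |
|---|---|---|
| Clarkson [5] with Eisenbrand [7] * | fixed | $O(m+\varphi\log m)$ |
| Eisenbrand and Laue [8] | 2 | $O(m+\varphi)$ |
| This paper * | fixed | $O(m+\varphi\log\log\varphi/\log^2\varphi)$ |

| Parallel gcd | processors | time |
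|---|---|---|
| Kannan, Miller and Rudolph [12] | $\varphi^{2+\varepsilon}$ | $O(\varphi\log\log\varphi/\log\varphi)$ |
| Chor and Goldreich [4] | $\varphi^{1+\varepsilon}$ | $O(\varphi/\log\varphi)$ |
| Sorenson [21] *, on the weaker EREW PRAM | $\varphi^{6+\varepsilon}$ | $O(\varphi\log\log\varphi/\log\varphi)$ |
| This paper * | $\varphi$ | $O(\varphi\log\log\varphi/\log^2\varphi)$ |

Adleman and Kompella [1] used smooth numbers to compute the gcd in polylogarithmic depth, with circuits of superpolynomial size. Shallcross, Pan and Lin-Kriz [20] showed that two-variable integer programming is NC-equivalent to computing the Euclidean remainder sequence. For the gcd with unit-cost arithmetic, an upper bound of $O(\varphi/\log\varphi)$ is due to Bshouty, see [16], and a lower bound of $\Omega(\sqrt{\log\varphi})$ to van den Dries and Moschovakis [6].

The source of our gain is an idea of Sorenson [21]. Among polynomially many random combinations of two integers, one is likely to have a divisor with $\Omega(\log^2\varphi/\log\log\varphi)$ bits that consists of small primes. This divisor can be discarded. Sorenson's iterations work on the full numbers and take logarithmic time each. They also do not yield the short lattice vectors that integer programming needs. We remove both obstacles in order to solve the following problem.

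**Problem 1 (IP).** Let $d$ be fixed. Given $A\in\mathbb Z^{m\times d}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^d$ with entries of at most $\varphi$ bits, find an optimal solution of $\max\{c^tx\mid Ax\le b,\ x\in\mathbb Z^d\}$, or report that the program is infeasible or unbounded.

Our approach is as follows. To shorten a basis vector, one needs integers $q,r$ for which $|q\alpha+r|$ is small, where $\alpha$ is given. We start with vectors $(q,r)$ whose first component is divisible by a high power of *every* small prime. Then a small prime divides the whole vector as soon as it divides $r$, and Sorenson's idea applies to lattice vectors. A batch of such divisions can be carried out on numbers of polylogarithmic length, in constant depth per step. At the end of the batch we recover a unimodular matrix. Finally, we show that one level of a small circuit can be evaluated with a constant number of arithmetic operations.

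## 2 Preliminaries from Number Theory and Circuit Complexity

Logarithms are binary. Constants may depend on the dimension $d$.

### 2.1 The Euclidean Algorithm

For $0\le\theta<1$, let $\rho_0=1$, $\rho_1=\theta$, and $\rho_{j+1}=\rho_{j-1}-\lfloor\rho_{j-1}/\rho_j\rfloor\rho_j$ as long as $\rho_j>0$. This sequence decreases. The extended algorithm writes $\rho_j=x_j\theta+y_j$, where any two consecutive vectors $(x_j,y_j)$ form a basis of $\mathbb Z^2$. One has
$$\rho_{j+2}\le\rho_j/2\qquad\text{and}\qquad |x_{j+1}|\le 1/\rho_j. \tag{1}$$
The second inequality follows from the identity $|x_{j+1}|\rho_j+|x_j|\rho_{j+1}=1$.

### 2.2 Lattices

Let $b_1,\dots,b_d\in\mathbb Z^d$ be a lattice basis with Gram–Schmidt vectors $b_i^*$. The first $i$ vectors span the volume $V_i=\|b_1^*\|\cdots\|b_i^*\|\ge1$. Put $\Phi=\sum_i\log V_i$. The *excess* $E$ of the basis is $\Phi$ minus the least value of $\Phi$ over all bases of the same lattice. It is invariant under scaling, and it is $O(\varphi)$ if the entries have $O(\varphi)$ bits.

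Each swap of the LLL algorithm [14] lowers $\Phi$ by at least a positive constant. In fixed dimension the algorithm therefore takes $O(E+1)$ arithmetic operations. We call its output *reduced*. A reduced basis satisfies $\|b_{i+1}^*\|\ge\|b_i^*\|/\sqrt2$ and $\prod_i\|b_i\|=O(V_d)$. Its first vector is at most $2^{(d-1)/2}$ times as long as a shortest nonzero lattice vector.

**Lemma 1.** *If $\rho\ge0$ and $\|b_{i+1}^*\|\ge2^{-\rho}\|b_i^*\|$ for all $i$, then $E\le d^3\rho$.*

*Proof.* Take the first $i$ vectors of any other basis and express them in $b_1,\dots,b_d$. After unimodular operations among them, their last nonzero coordinates are in positions $j_1<\dots<j_i$. The $k$-th vector then has distance at least $\|b^*_{j_k}\|\ge2^{-d\rho}\|b_k^*\|$ from the span of its predecessors. The volume of the $i$ vectors is thus at least $2^{-d^2\rho}V_i$. Take logarithms and sum over $i$. ∎

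### 2.3 The Flatness Theorem

The width of a convex body $P$ along $y$ is $\operatorname{wd}_y(P)=\max_{x\in P}y^tx-\min_{x\in P}y^tx$. Its minimum over $y\in\mathbb Z^d\setminus\{0\}$ is the lattice width $\operatorname{wd}(P)$.

**Proposition 1 (Khinchin, see [11]).** *There is a constant $\omega=\omega(d)\ge1$ such that every convex body $P\subseteq\mathbb R^d$ with $\operatorname{wd}(P)>\omega$ contains an integer point.*

### 2.4 Circuits

A *circuit* has NOT gates and AND and OR gates of unbounded fan-in. Its size counts gates and wires. A CRCW PRAM with one processor per gate and wire evaluates it in time proportional to its depth.

**Proposition 2 ([3]).** *Sums and products of $k$ integers with $k$ bits, as well as comparison and division with remainder of two such integers, have circuits of fan-in two and depth $O(\log k)$ that can be constructed in time $k^{O(1)}$.*

Our circuits have size $2^{O(s)}$ for a parameter $s$. An operation from Proposition 2 on numbers with $2^{O(s)}$ bits then takes depth $O(s)$.

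Call a number *short* if it has $s^{O(1)}$ bits. For $k=s^{O(1)}$, the same operations take *constant* depth and size $2^{O(s)}$, by a standard argument. Cut the circuit of Proposition 2 into a constant number of slices of depth $\lfloor\log s\rfloor$. Each output of a slice depends on at most $s$ inputs of that slice, so it can be written in disjunctive normal form with at most $2^s$ terms.

## 3 Choosing the Multipliers

Let $s$ be a sufficiently large even integer, and put
$$t=\lfloor s/\log s\rfloor,\qquad G=st/2,\qquad \eta=2^{-5G},\qquad X=2^{G^2+5G}.$$
The number $G=\Theta(s^2/\log s)$ will be the gain of one step.

Let $\mathcal P$ be the set of primes in $(2^{s/2},2^s]$. Deal them cyclically, in increasing order, into classes $\mathcal P_1,\dots,\mathcal P_t$. The sums $\sigma_j=\sum_{p\in\mathcal P_j}1/p$ differ by at most $2^{-s/2}$. By Mertens' theorem their total tends to $\ln2$. Hence $\sigma_j\ge1/(2t)$. A product of one prime from each class lies in $(2^G,2^{2G}]$.

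Call $\theta\in[0,1)$ *regular* if $\mathbb Z^2$ has a basis both of whose vectors $(x,y)$ satisfy $|x|\le\eta X$ and $|x\theta+y|\le\eta$. For all other $\theta$, the Euclidean algorithm is fast by itself.

**Lemma 2.** *If $\theta$ is not regular and its remainder $\rho_{10G}$ is defined, then $\rho_{10G}<2^{-G^2}$.*

*Proof.* Let $j=10G$ and suppose that $\rho_j\ge2^{-G^2}=1/(\eta X)$. By (1), we have $\rho_{j+1}<\rho_j\le\eta$ and $|x_j|,|x_{j+1}|\le\eta X$. So $\theta$ is regular. ∎

A *system of lines* assigns a one-dimensional subspace $L_p\subset\mathbb F_p^2$ to each $p\in\mathcal P$. A list of integers from $\{1,\dots,X\}$ is *good* if, for every regular $\theta$ and every system of lines, it has a member $x$ with the following property:

> Every class $\mathcal P_j$ contains a prime $p$ such that $(x,-\lfloor x\theta\rfloor)\bmod p$ lies in $L_p$.

**Lemma 3.** *A list of $2^{3s}$ independent uniform elements of $\{1,\dots,X\}$ is good with probability at least $1/2$.*

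*Proof.* Fix a regular $\theta$ and a system of lines. Let $x$ be uniform and put $y=-\lfloor x\theta\rfloor$.

We first show that $(x,y)$ is almost uniform modulo each $D\le2^{4G}$. The map $(x,y)\mapsto(x/X,\ x\theta+y)$ takes $\mathbb Z^2$ to a lattice $\Lambda$ of determinant $1/X$. It takes the $X$ possible pairs to exactly the points of $\Lambda$ in $(0,1]\times[0,1)$. A residue class modulo $D$ becomes a translate of $D\Lambda$.

Since $\theta$ is regular, $D\Lambda$ has a fundamental parallelogram of area $D^2/X$ and $\ell_\infty$-diameter at most $\delta=2D\eta\le2^{1-G}$. Attach a copy of it to each point of the translate in the square. These copies lie in the square enlarged by $\delta$, and they cover the interior of the square shrunk by $\delta$. The residue class therefore has probability between $(1-2\delta)^2/D^2$ and $(1+2\delta)^2/D^2$.

If $D\le 2^{4G}$ is a product of distinct primes from $\mathcal P$, then exactly $D$ residue classes lie in $L_p$ for all $p\mid D$. Thus
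$$\frac1{2D}\le\Pr\big[(x,y)\bmod p\in L_p\text{ for all }p\mid D\big]\le\frac2D. \tag{2}$$

Let $Z_j$ count the primes $p\in\mathcal P_j$ with $(x,y)\bmod p\in L_p$, and let $Z=Z_1\cdots Z_t$. Each term in the expansion of $Z$ or $Z^2$ involves at most $2t$ distinct primes, whose product is at most $2^{4G}$. So (2) gives
$$\mathbb E Z\ge\tfrac12\prod_j\sigma_j,\qquad \mathbb EZ^2\le2\prod_j(\sigma_j+\sigma_j^2).$$
By the Cauchy–Schwarz inequality,
$$\Pr[Z>0]\ \ge\ \frac18\prod_j\frac{\sigma_j}{1+\sigma_j}\ \ge\ \frac18(2t+1)^{-t}\ \ge\ \frac18s^{-t}\ \ge\ 2^{-s-3}.$$
The whole list therefore fails for this $\theta$ and this system with probability at most $\exp(-2^{2s-3})$.

There are at most $2^{(s+1)2^s}$ systems of lines. The number $\theta$ enters the required property only through the function $x\mapsto\lfloor x\theta\rfloor$ on $\{1,\dots,X\}$. All its values are nondecreasing in $\theta$, so the function is determined by their sum, and there are at most $X^2$ such functions. A union bound finishes the proof. ∎

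A uniform element of $\{1,\dots,X\}$ can be drawn *together with its prime factorization* in expected time $(\log X)^{O(1)}$. This is Kalai's version [10] of a result of Bach [2]. We draw the list in this way. Let $\Pi$ consist of $\mathcal P$ and all prime factors of members of the list. It is a known set of $2^{O(s)}$ primes, each with at most $s^4$ bits.

## 4 A Sieve-and-Divide Algorithm

Put
$$\Gamma=s^4G,\qquad J=12s^4,\qquad h=J(\Gamma+1)+\Gamma,\qquad N=\prod_{p\in\mathcal P}p^J,\qquad Q=2^hN.$$
Note that $\log Q=2^{O(s)}$. This section solves the following problem.

**Problem 2.** Given an integer $0\le a<Q$, find a unimodular $2\times2$ matrix whose first row $(q,r)$ satisfies
$$|q|\le2^{-\Gamma}Q\qquad\text{and}\qquad|qa/Q+r|\le2^{-\Gamma}.$$

Write $f(q,r)=qa/Q+r$ and $u=\lfloor a/2^h\rfloor$. The algorithm maintains two vectors $w_1,w_2\in\mathbb Z^2$ with
$$0\le f(w_1)<f(w_2)\le1.$$
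Initially $w_1=(N,-u)$ and $w_2=(0,1)$. Their values are $\theta_0=(a\bmod2^h)/2^h$ and $1$. We denote the current ratio $f(w_1)/f(w_2)$ by $\theta$. There are two kinds of steps.

**Euclidean step.** Replace $(w_1,w_2)$ by $(w_2-\lfloor1/\theta\rfloor w_1,\ w_1)$.

**Sieve step.** For each $x$ in the list, consider $w(x)=xw_1-\lfloor x\theta\rfloor w_2$. Call $x$ a *hit* if every class $\mathcal P_j$ contains a prime that divides the second component of $w(x)$. If there is no hit, change nothing. Otherwise take the first hit $x$, let $D$ be the product of the first such prime from each class, and replace $w_1$ by $w(x)/D$.

A *round* begins with a sieve step. It continues with one Euclidean step if there was a hit, and with $10G$ Euclidean steps if there was none. We repeat rounds, but stop at once when $f(w_1)\le2^{-\Gamma}$ or when $J$ steps have been made.

### Analysis

**Lemma 4.** *From a factored list one can construct, in time $2^{O(s)}$, a circuit of size $2^{O(s)}$ and depth $O(s^4)$. If the list is good, this circuit solves Problem 2 for every $a$.*

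*Proof.* **Integrality.** Let $\Delta$ be the product of the divisors $D$ used so far. By induction, the first components of $w_1$ and $w_2$ are multiples of $N/\Delta$. There are at most $J$ divisors and each is squarefree, so the next one satisfies $\Delta D\mid N$. Hence $D$ divides both components of $w(x)$, and the induction continues. Since $f(w(x))=(x\theta-\lfloor x\theta\rfloor)f(w_2)$, a sieve step with a hit leaves
$$0\le f(w_1)<2^{-G}f(w_2). \tag{3}$$

The determinant of $w_1,w_2$ starts at $N$, and each step multiplies it by $\pm1$ or by $x/D$. It is therefore a nonzero integer whose prime factors all lie in $\Pi$.

**Progress.** By (3), a round with a hit has two steps and divides $f(w_2)$ by more than $2^G$.

Suppose that there is no hit, and let $r_1,r_2$ be the second components of $w_1,w_2$. For each $p\in\mathcal P$, the solutions of $xr_1+yr_2\equiv0\pmod p$ contain a line $L_p$. As the list is good, $\theta$ cannot be regular. By Lemma 2, the round, if completed, divides $f(w_2)$ by more than $2^{G^2}$. It has at most $11G$ steps.

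In both cases, completed rounds with $k$ steps in total leave $f(w_2)\le2^{-kG/11}$. So we reach $f(w_1)\le2^{-\Gamma}$ within $11s^4+11G\le J$ steps.

**A short representation.** The circuit does not store the vectors $w_i$. It stores $\Delta$, the position within the current round, and integers $\lambda_i,\nu_i$ with
$$\Delta w_i=\lambda_i(N,-u)+\nu_i(0,1),\qquad\text{so that}\qquad f(w_i)=(\lambda_i\theta_0+\nu_i)/\Delta.$$
A hit replaces $(\lambda_1,\nu_1)$ by $x(\lambda_1,\nu_1)-\lfloor x\theta\rfloor(\lambda_2,\nu_2)$, and it multiplies $\lambda_2$, $\nu_2$ and $\Delta$ by $D$. The quotient of a Euclidean step is less than $2^\Gamma$, because the algorithm has not yet stopped.

Since $X,D\le2^\Gamma$, a step increases the largest of the $|\lambda_i|,|\nu_i|$ by a factor of at most $2^{\Gamma+1}$. They therefore stay at most $2^{J(\Gamma+1)}=2^{h-\Gamma}$. Thus all stored numbers are short, and the first component of $w_1$ has absolute value at most $2^{h-\Gamma}N=2^{-\Gamma}Q$.

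**Constant depth per step.** Before the first step we compute $2^h\theta_0$ and the residues $u\bmod p^J$ for all $p\in\mathcal P$. This takes depth $O(s)$, and the results are short. The stopping test and a Euclidean step then involve only short numbers.

A sieve step treats all pairs $(x,p)$ in parallel. If $(\lambda,\nu)$ represents $w(x)$, then the second component of $w(x)$ is $(\nu-\lambda u)/\Delta$. It is divisible by $p$ if and only if
$$p^e\mid\Delta\ \Longrightarrow\ p^{e+1}\mid\nu-\lambda u\qquad\text{for all }0\le e<J.$$
Here $u$ can be replaced by $u\bmod p^J$, so the test involves only short numbers. Being a hit is an AND of ORs of these tests. The first hit and its first primes are selected in constant depth with gates of unbounded fan-in. Forming $D$ and updating the stored numbers is again short arithmetic.

By Section 2.4, a step has constant depth and size $2^{O(s)}$. We concatenate $J$ copies of this circuit, and each copy passes its input on unchanged once the algorithm has stopped.

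**Recovering a unimodular matrix.** Compute the final vectors $w_1,w_2$ in full. The gcd of the components of $w_1$ divides $\det(w_1,w_2)$. We find it in depth $O(s)$ by testing in parallel all powers of primes in $\Pi$ up to the relevant length. Let $v=(q,r)$ be $w_1$ divided by this gcd. Then $v$ is primitive and satisfies both inequalities of Problem 2. It remains to complete $v$ to a basis.

For every $p\in\Pi$, one component of $v$ is invertible modulo $p$. Reduce it modulo $p$ and invert it with the Euclidean algorithm, which takes $O(s^4)$ steps on short numbers. Doing this for all $p$ in parallel, we obtain vectors $z_p\in\mathbb Z^2$ with $\det(v,z_p)\equiv1\pmod p$.

Put $\epsilon(z)=1-\det(v,z)$. Then $p\mid\epsilon(z_p)$, and
$$\epsilon\big(z+\epsilon(z)z'\big)=\epsilon(z)\,\epsilon(z'). \tag{4}$$
The integer $\delta=\det(v,w_2)$ is nonzero, and its prime factors lie in $\Pi$. Let $\ell=2^{O(s)}$ be a bound on its length. Combine $\ell$ copies of every $z_p$ by (4) in a balanced binary tree. The tree has $O(s)$ levels and all its numbers have $2^{O(s)}$ bits, so this takes depth $O(s^2)$.

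The result is a vector $z$ with $\delta\mid\epsilon(z)$. Hence $z^*=z+(\epsilon(z)/\delta)\,w_2$ is integral, and $\det(v,z^*)=\det(v,z)+\epsilon(z)=1$. The circuit outputs the rows $v$ and $z^*$. ∎

## 5 Evaluating a Circuit with Integer Arithmetic

The circuit of Lemma 4 can be run directly on a PRAM. For the arithmetic model we need a simulation. It uses the fact, due to Bshouty (see [16]), that integer division allows a fixed polynomial to be evaluated on a bounded range in constant time.

**Lemma 5.** *Consider a circuit of size $S$ and depth $k$ that maps one nonnegative integer to a constant number of integers, all written in binary. After $S^{O(1)}$ operations of preprocessing, each evaluation takes $O(k+\log S)$ arithmetic operations on integers with $S^{O(1)}$ bits.*

*Proof.* We first show how to evaluate, with $O(1)$ operations, any fixed function
$$F(z)=\sum_{i=1}^M g_i(z\bmod p_i). \tag{5}$$
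Here the $p_i\le S^{O(1)}$ are distinct primes, and the $g_i$ take nonnegative integer values with $S^{O(1)}$ bits.

Let $W=1+\sum_i\max g_i$, and let $e$ be the least positive integer with $2^e\ge MW$. Put $n_i=p_i^e$ and $n=\prod_in_i$. By Fermat's theorem, the polynomial
$$\chi_{i,a}(z)=\big(1-(z-a)^{e(p_i-1)}\big)^e$$
is congruent to $1$ modulo $n_i$ if $z\equiv a\pmod{p_i}$, and to $0$ otherwise. Let $R(z)$ be the polynomial
$$\sum_{i=1}^M\frac n{n_i}\sum_{a=0}^{p_i-1}\Big\lceil\frac{n_i\,g_i(a)}W\Big\rceil\chi_{i,a}(z)$$
with its coefficients reduced modulo $n$ into $[0,n)$. Modulo $1$, the number $R(z)/n$ equals $\sum_i\lceil n_i\,g_i(z\bmod p_i)/W\rceil/n_i$. This sum lies in $[F(z)/W,\ (F(z)+1)/W)\subseteq[0,1)$. Therefore
$$F(z)=\big\lfloor W\cdot(R(z)\bmod n)/n\big\rfloor.$$

We may first reduce $z$ modulo $n$. Precompute $Y=n+R(n)+1$ and $R(Y)$. Since $R(Y)\equiv R(z)\pmod{Y-z}$ and $0\le R(z)<Y-z$, we have
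$$R(z)=R(Y)\bmod(Y-z).$$
This evaluates (5) with $O(1)$ operations. All constants have $S^{O(1)}$ bits and can be computed in time $S^{O(1)}$.

Now consider the circuit. Its input is determined by its residues modulo the first $S$ primes. We prepend a circuit that recovers the input from the bits of these residues. By Chinese remaindering and Proposition 2, this adds depth $O(\log S)$ and keeps the size polynomial.

Give each gate $i$ its own prime $p_i\le S^{O(1)}$, larger than the new size. We represent a state of the circuit by one integer $z$, where $z\bmod p_i$ is the number of true wires entering gate $i$. An input gate is treated as an OR gate whose only incoming wire comes from itself. The value $\operatorname{val}_i\in\{0,1\}$ of gate $i$ is then a function of $z\bmod p_i$.

Let $I_j$ be the least nonnegative integer that is $1$ modulo $p_j$ and $0$ modulo the other gate primes. All gates are updated simultaneously by
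$$z\ \longmapsto\ \sum_i\operatorname{val}_i(z\bmod p_i)\sum_{\text{wires }i\to j}I_j,$$
which has the form (5). After $j$ updates, all gates of depth at most $j$ are correct.

The initial state is the sum of the $I_j$ over the true input gates. As a function of the input integer, it also has the form (5). So do the sign bit and the absolute value of each output, as functions of the final state. ∎

## 6 Reducing a Basis

Choose the even integer $s=\Theta(\log\varphi)$ with a constant so small that all the bounds $2^{O(s)}$ above are at most $\sqrt\varphi$. This includes $\log Q$, the expected construction time of the circuit, and the preprocessing time and operand length in Lemma 5. For bounded $\varphi$ we just use the LLL algorithm. We now have
$$\Gamma=\Theta(\log^6\varphi/\log\log\varphi).$$

A call of the circuit costs $O(\log^4\varphi)$ in either model. An arithmetic operation on $O(\varphi)$-bit integers also takes time $O(\log^4\varphi)$ on $\varphi$ processors, by Schönhage–Strassen multiplication [18] and Newton iteration.

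We check each answer of the circuit with $O(1)$ arithmetic operations. If it is wrong, we draw a new list and rebuild the circuit. A good list is never replaced, so by Lemma 3 the expected number of constructions in an entire run is at most two. Their expected cost is $O(\sqrt\varphi)$, and we omit it from now on.

**Lemma 6.** *In fixed dimension, a basis with $O(\varphi)$-bit entries and excess $E$ can be reduced at cost*
$$O\big(E\log\log\varphi/\log^2\varphi+\sqrt\varphi\,\log^4\varphi\big),$$
*both in the arithmetic model and on a CRCW PRAM with $\varphi$ processors.*

*Proof.* As in Lehmer's method [13], we compute transformations from leading digits. Suppose that $\|b_{i+1}^*\|\le\|b_i^*\|/Q$ for some $i$. Subtract a multiple of $b_i$ from $b_{i+1}$ so that $\mu=\langle b_{i+1},b_i^*\rangle/\|b_i^*\|^2$ lies in $[0,1)$. Solve Problem 2 for $a=\lfloor Q\mu\rfloor$. If the rows of the answer are $(q,r)$ and $(q',r')$, replace $b_i$ and $b_{i+1}$ by $qb_{i+1}+rb_i$ and $q'b_{i+1}+r'b_i$.

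The new $i$-th Gram–Schmidt vector is $(q\mu+r)b_i^*+qb_{i+1}^*$. Its length is at most
$$\big(|qa/Q+r|+2|q|/Q\big)\,\|b_i^*\|\ \le\ 3\cdot2^{-\Gamma}\|b_i^*\|.$$
Among the volumes only $V_i$ changes, so $\Phi$ drops by at least $\Gamma-2$.

We size-reduce the basis after each such step. The volumes never increase and $\|b_j^*\|\le V_j$, so the entries keep $O(\varphi)$ bits. The Gram–Schmidt data are recomputed from these entries, and no fractions need to be cancelled.

There are $O(E/\Gamma)$ steps, each of cost $O(\log^4\varphi)$. When no further step applies, the excess is $O(\log Q)=O(\sqrt\varphi)$ by Lemma 1. The LLL algorithm then finishes with $O(\sqrt\varphi)$ arithmetic operations. ∎

**Theorem 1.** *The following tasks have Las Vegas algorithms that use an expected number of $O(\varphi\log\log\varphi/\log^2\varphi)$ arithmetic operations, including division with remainder, on $O(\varphi)$-bit integers. The same bound holds for the expected time on a CRCW PRAM with $\varphi$ processors.*

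1. *Reduce a lattice basis of fixed dimension with $\varphi$-bit integer entries.*
2. *Given positive $\varphi$-bit integers $a,b$, compute $\gcd(a,b)$ and integers $x,y$ with $xa+yb=\gcd(a,b)$.*

*Proof.* The first part is Lemma 6 with $E=O(\varphi)$. For the second, consider the lattice $\{(x,\ 2b(xa+yb))\mid x,y\in\mathbb Z\}$. It contains $(b,0)$. The first vector of a reduced basis thus has length at most $\sqrt2\,b<2b$, so its second component is zero. The second component of the other basis vector must then be $\pm2b\gcd(a,b)$, and this vector yields $x$ and $y$. ∎

The only random object in this theorem is the list, which depends on $\varphi$ but not on the input. Given a good factored list as advice, both algorithms are deterministic.

## 7 Solving the Integer Program

We follow the scheme of [15, 7, 8]. We cut off a part of the polytope that is wide enough to contain an integer point but has bounded lattice width, and then we branch. Eisenbrand and Laue share one continued fraction among all their width queries. We instead pass the reduced basis from each query to the next.

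There is a box $\|x\|_\infty\le2^{O(\varphi)}$ that contains a feasible solution if one exists, and an optimal solution if one exists [19, Section 17.1]. A feasible integer program is unbounded exactly if its linear relaxation is. We may therefore add the box to the constraints.

The algorithm is recursive, and the case $d=1$ is solved by rounding. If $c=0$, we replace it by a unit vector.

Let $P=\{x\mid Ax\le b+\frac12\mathbf 1\}$. This polytope has the same integer points as $Ax\le b$, and they lie in its interior. So the program is infeasible unless $P$ is full-dimensional. Let $v$ be a vertex of $P$ that maximizes $c^tx$, and put
$$P_k=\{x\in P\mid c^tx\ge c^tv-2^k\},\qquad 0\le k\le k_{\max},$$
where $k_{\max}=O(\varphi)$ is so large that $P_{k_{\max}}=P$. By convexity,
$$P_k\subseteq P_{k'}\subseteq v+2^{k'-k}(P_k-v)\qquad\text{for }k\le k'. \tag{6}$$

**A width query.** Given $k$, choose a vertex $v_0$ of $P_k$. For $j=1,\dots,d$, choose a nonzero linear form $h_j$ that vanishes on $v_i-v_0$ for all $i<j$, and a vertex $v_j$ of $P_k$ that maximizes $|h_j(v_j-v_0)|$. This takes $O(1)$ linear programs. If one of the maxima is zero, then $P$ is not full-dimensional.

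Otherwise write a point of $P_k$ as $v_0+\sum_j\xi_j(v_j-v_0)$. Applying $h_j$ gives $|\xi_j|\le1+\sum_{i>j}|\xi_i|$, and hence $|\xi_j|\le2^{d-j}$. The matrix $M_k$ with rows $(v_j-v_0)^t$ therefore satisfies
$$\|M_ky\|_\infty\le\operatorname{wd}_y(P_k)\le2^{d+1}\|M_ky\|_\infty\qquad\text{for all }y\in\mathbb R^d. \tag{7}$$

After clearing denominators, we use Lemma 6 to find a unimodular matrix $U_k$ such that the columns of $M_kU_k$ are reduced. The entries of $U_k$ have $O(\varphi)$ bits, whatever basis we start from, by the bound on $\prod_i\|b_i\|$ in Section 2.2. By (7), the first column $y_k$ of $U_k$ satisfies $\operatorname{wd}_{y_k}(P_k)\le\kappa\operatorname{wd}(P_k)$ for a constant $\kappa$.

We declare $k$ *thin* if $\operatorname{wd}_{y_k}(P_k)\le\kappa\omega$, and *thick* otherwise. If $k$ is thick, then $P_k$ contains an integer point by Proposition 1, and so it contains every optimal one.

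**The search.** We query $0$ and $k_{\max}$. The index $0$ is thin, since $\operatorname{wd}_c(P_0)\le1$. If $k_{\max}$ is thin, let $k=k_{\max}$ and $P'=P$. Otherwise, bisection finds a thin index $k$ such that $k+1$ is thick, and we let $P'=P_{k+1}$. This does not require the answers to be monotone.

In both cases $P'$ contains every optimal solution, and $\operatorname{wd}_{y_k}(P')\le2\kappa\omega$ by (6). Substitute $x'=U_k^tx$. The first new variable is $y_k^tx$, which takes only $O(1)$ integer values on $P'$. For each of them we solve the remaining program recursively. It has $d-1$ variables, the same number of constraints and $O(\varphi)$-bit coefficients. We return the best solution found, or report infeasibility if there is none.

### Analysis

One search makes $O(\log\varphi)$ queries. The first starts from a basis of excess $O(\varphi)$. If the query $k'$ follows the query $k$, we start its reduction from $M_{k'}U_k$.

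By (6) and (7), the Euclidean norms of $M_ky$ and $M_{k'}y$ agree up to a factor $2^{O(|k-k'|+1)}$ for all real $y$. The same then holds for the volumes $V_i$ of $M_kU$ and $M_{k'}U$, for every unimodular $U$. Since $M_kU_k$ has excess $O(1)$ by Lemma 1, the excess of $M_{k'}U_k$ is $O(|k-k'|+1)$.

In a bisection, the previous query is an endpoint of the current interval, and the interval lengths decrease geometrically. The excesses of all starting bases thus sum to $O(\varphi)$. By Lemma 6, the reductions of one search together cost
$$O\big(\tau(\varphi)+\sqrt\varphi\,\log^5\varphi\big)=O(\tau(\varphi)).$$
The recursion tree has constant size. So the whole algorithm costs $O(\tau(\varphi))$, plus $O(\log\varphi)$ linear programs in fixed dimension.

On the PRAM, we solve each linear program by computing all basic solutions, testing them against all constraints, and comparing them in pairs. This takes time $O(\log^4\varphi)$ with $m^{O(1)}\varphi$ processors, after the processors have been assigned once in time $O(\log m+\log\varphi)$. The total time is $O(\log m+\tau(\varphi))$.

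In the arithmetic model, a linear program takes $O(m)$ operations [17], which gives $O(m\log\varphi+\tau(\varphi))$. We remove the factor $\log\varphi$ with the outer sampling loop of Clarkson [5], see also [9]. In fixed dimension, this loop solves an integer program in a box with an expected number of $O(m)$ operations and an expected constant number of calls to a solver for subsystems with $O(\sqrt{m\log m})$ constraints. It breaks ties lexicographically, and within the box this can be encoded in an objective vector with $O(\varphi)$ bits.

With our algorithm as the solver, the expected cost is
$$O\big(m+\sqrt{m\log m}\,\log\varphi+\tau(\varphi)\big).$$
The middle term is $O(m^{2/3}\log\varphi)=O(m+\log^3\varphi)$. We have proved the following.

**Theorem 2.** *For every fixed $d$, an integer program with $d$ variables, $m$ constraints and $\varphi$-bit coefficients can be solved by a Las Vegas algorithm with an expected number of*
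$$O\!\left(m+\frac{\varphi\log\log\varphi}{\log^2\varphi}\right)$$
*arithmetic operations, including division with remainder, on $O(\varphi)$-bit integers. It can also be solved by a Las Vegas algorithm in expected time $O(\log m+\varphi\log\log\varphi/\log^2\varphi)$ on a CRCW PRAM with $m^{O(1)}\varphi$ processors.*
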